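# Robustness of Consensus Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes keeps weight $1/2$ for itself and divides the rest among its neighbors in proportion to i.i.d. positive numbers, drawn once. We ask when the convergence time and the $\mathcal H_2$-norm of the resulting directed network are polynomial in $n$.

For gamma weights, which include the uniform choice from the simplex, we prove that on every undirected or balanced topology both are at most $n^{O(1)}e^{O(\mathcal M)}$ in probability. Here $\mathcal M$ is the expected maximum of the Gaussian free field of the topology. This bound is polynomial on the square grid, never exceeds $e^{O(\sqrt n)}$, and gives a necessary and sufficient condition for robustness on trees. On tori of fixed dimension at least three, gamma weights of shape at least one lose only a constant factor, in probability, against equal weights.

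Conversely, every other nonconstant law with finite variance and integrable logarithm needs time $e^{\Omega(n)}$ on some undirected planar topologies of bounded degree. The upper bounds rest on an exact conditional law for the relative influence of two nodes.

## I. Introduction

This paper asks whether a typical consensus network on a given topology is robust. Following Sarkar, Roozbehani and Dahleh [1], a large network is robust if its Gramian grows polynomially with the number of nodes. They relate the Gramian to the convergence time, with an upper bound that contains the ratio $\pi_{\max}/\pi_{\min}$ of the largest to the smallest nodal influence. They also observe that undirected networks with equal weights are robust. When nodes choose their weights independently, the network is in general not reversible, and $\pi$ depends on all the weights at once. Even on a path, weights that differ by a factor of two can make both the ratio and the convergence time exponential.

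Convergence times and $\mathcal H_2$-norms are well understood for equal or translation invariant weights [2], [3]. Work on random consensus, such as [4], usually redraws the weights at every step. Weights that are drawn only once define a random walk in a random environment. On a line, this walk needs time $e^{\Theta(\sqrt n)}$ to travel distance $n$ [5]. Weak isotropic disorder is diffusive in dimension at least three [6], and complete graphs are treated in [7].

The closest work is that of Sabot on Dirichlet environments, which are normalized gamma weights (see the survey [10]). Using time reversal and flows of finite energy, he proved transience in dimension at least three [8] and moment bounds for the invariant distribution on the corresponding tori [9]. The idea of controlling influence ratios by flows is his, and our Proposition 2 is an estimate of the same kind. Our Theorem 1 extends to arbitrary balanced graphs a conditional law that Matsumoto and Yor [11] found for Brownian motion, which corresponds to a line.

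Our main contribution is a classification of weight laws. Among laws with finite variance and integrable logarithm, the gamma laws and the constants are exactly those that give robust networks on all undirected topologies of bounded effective resistance. For gamma laws we bound the convergence time and the Gramian on every balanced topology, without assuming that the disorder is weak. For every other nonconstant law in this class we construct a finite undirected graph that turns unbiased randomness into a systematic drift. To our knowledge, the exact law on general graphs, the bounds for arbitrary topologies and the converse are new.

Section II fixes notation, and Section III presents the model and some deterministic estimates. Section IV contains the main results. Section V treats trees and lattices, and Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Notation

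**Matrix Theory:** We write $Q=I-\mathbf 1\mathbf 1^T/n$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute row sum. A stochastic matrix $A$ has invariant distribution $\pi$, and $\Pi=\mathbf 1\pi^T$. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$, and $A^*$ is the adjoint of $A$ in that space.

**Order Notation:** We write $X_n=O_P(g(n))$ if for every $\delta>0$ there is a $C$ such that $\mathbb P(X_n\le Cg(n))\ge1-\delta$ for all $n$. Positive constants $c,C$ may change from line to line.

**Graph Theory:** A topology $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph with $n\ge2$ nodes and $m$ links, without loops or repeated links. Node $i$ has out-degree $d_i$. The topology is *balanced* if every in-degree equals the corresponding out-degree. An undirected graph is the balanced topology with two opposite links for each edge.

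A *unit flow* from $x$ to $y$ is a function $\theta:\mathcal E\to\mathbb R$ such that $\sum_{(i,j)\in\mathcal E}\theta_{ij}(g_j-g_i)=g_y-g_x$ for every $g\in\mathbb R^n$.

**Electrical Networks:** Regard every link as a unit resistor, and let $R_{xy}$ be the effective resistance between $x$ and $y$. Put
$$R_*=\max_{x,y}R_{xy},\qquad R_{\mathcal E}=\max_{(i,j)\in\mathcal E}R_{ij}\le1 .$$
The Gaussian free field is a centered Gaussian vector $\eta$ with $\mathbb E(\eta_x-\eta_y)^2=R_{xy}$. We write $\mathcal M=\mathbb E\max_i\eta_i$. Then
$$\tfrac13\sqrt{R_*}\le\mathcal M\le\sqrt{2R_*\log n},\qquad \mathcal M\le C\sqrt n. \tag{1}$$
The first two inequalities are the elementary bounds for a Gaussian maximum. The last is the Sudakov–Fernique comparison with Brownian motion along a tour of a spanning tree. By [12], $m\mathcal M^2$ is comparable to the cover time of the random walk on the resistor network.

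## III. Preliminaries

We consider the dynamics $x(t+1)=Ax(t)$ under the following assumption.

**Assumption 1.** The link weights $W_{ij}$, $(i,j)\in\mathcal E$, are independent with a common law $F$ on $(0,\infty)$. Set $W_{ij}=0$ off $\mathcal E$ and $W_i=\sum_jW_{ij}$. The network matrix is
$$a_{ii}=\frac12,\qquad a_{ij}=\frac{W_{ij}}{2W_i}\quad(j\ne i).$$

In particular, the two directions of an undirected edge receive independent weights.

**Remark 1.** Rescaling $F$ does not change $A$. We therefore take the *gamma law of shape* $\alpha>0$ to have density $w^{\alpha-1}e^{-w}/\Gamma(\alpha)$. For $\alpha=1$, the matrix $A$ is uniformly distributed among the stochastic matrices with diagonal $1/2$ and topology $\mathcal G$. A constant law gives the equal-weight matrix $\bar A$, whose invariant distribution on a balanced topology is $d_i/m$. On undirected topologies, $\bar A$ is the lazy version of the flocking network in [1].

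**Definition 1.** As in [1], the convergence time is
$$t_A=\min\{t:\|A^t-\Pi\|_\infty<1/2\},$$
and the Gramian $P(QA)$ solves $(QA)P(QA)(QA)^T+I=P(QA)$.

Since $(QA)^t=QA^t=Q(A^t-\Pi)$ for $t\ge1$, the squared $\mathcal H_2$-norm satisfies
$$\operatorname{trace}P(QA)=n+\sum_{t\ge1}\|QA^t\|_F^2\le n+\sum_{t\ge1}\|A^t-\Pi\|_F^2. \tag{2}$$

**Definition 2.** A sequence of topologies is *generically robust* for $F$ if $\log\operatorname{trace}P(QA)=O_P(\log n)$. That is, for each $\delta>0$ some polynomial bounds the trace with probability at least $1-\delta$.

Put $\mu_i=\pi_i/W_i$. The Dirichlet form of $A$ is
$$\mathcal D(f)=\langle f,(I-A)f\rangle_\pi=\frac14\sum_{(i,j)\in\mathcal E}\mu_iW_{ij}(f_i-f_j)^2. \tag{3}$$
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$ be its eigenvalues in $L^2(\pi)$, and let $\bar\lambda_k$ be those obtained from $\bar A$. On a balanced topology, the Cauchy–Schwarz inequality along a path gives $\bar\lambda_2\ge1/(4nm)$.

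The next proposition collects standard estimates (see [1], [13], [14]).

**Proposition 1.** For every realization of the weights, the following hold.

(a) $\|Af\|_\pi^2\le\|f\|_\pi^2-\mathcal D(f)$, and likewise for $A^*$.

(b) For $t\ge1$,
$$\sum_{i,j}\frac{\pi_i}{\pi_j}[A^t-\Pi]_{ij}^2\le\sum_{k\ge2}(1-\lambda_k)^t.$$

(c) $t_A\le1+\lambda_2^{-1}\log(4/\pi_{\min})$, and
$$\frac{t_A}{16n}\le\operatorname{trace}P(QA)\le n+\frac{\pi_{\max}}{\pi_{\min}}\sum_{k\ge2}\frac1{\lambda_k}.$$

(d) Suppose $\mathcal V\setminus\{o\}$ splits into nonempty sets $S_1,S_2$ with no links between them. Then $t_A\ge\min\{\pi(S_1),\pi(S_2)\}/(4\pi_o)$.

*Proof.* Write $A=(I+B)/2$, where $B$ is a contraction of $L^2(\pi)$. Expanding the square gives $\|Af\|_\pi^2\le\langle f,Af\rangle_\pi$. The same argument applies to $A^*$, which proves (a).

On the orthogonal complement of the constants, the squared singular values of $A$ are therefore at most $1-\lambda_k$, $k\ge2$. The left side of (b) is the squared Hilbert–Schmidt norm of $(A-\Pi)^t$. Hence (b) follows from Hölder's inequality for Schatten norms.

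Fix $i$ and put $f_t(j)=[A^t]_{ij}/\pi_j-1$. Then $f_{t+1}=A^*f_t$ and $\|f_0\|_\pi^2\le1/\pi_i$. The $i$th absolute row sum of $A^t-\Pi$ is at most $\|f_t\|_\pi$, which gives the bound on $t_A$. The upper bound on the trace follows from (2) and (b).

For $t<t_A$, the identity $A^t-\Pi=(I-\Pi)QA^t$ gives $\|QA^t\|_\infty\ge1/4$. Thus $\|QA^t\|_F^2\ge1/(16n)$, and the lower bound follows.

For (d), let $S$ be the part with smaller mass, and start the Markov chain from $\pi$ conditioned on $S$. At each step it exits $S$ with probability at most $\pi_o/\pi(S)$. At time $t_A$ it is outside $S$ with probability at least $1/4$. ∎

## IV. Robustness under Random Weights

We first find the law of $\mu_y/\mu_x$ for two nodes. We then pass to the whole network, and finally show that the gamma law is necessary.

### A. Relative Influence of Two Nodes

Fix $x\ne y$, and write $(\mathcal Lg)_i=\sum_jW_{ij}(g_j-g_i)$. Let $h$ be the solution of
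$$h_x=0,\qquad h_y=1,\qquad(\mathcal Lh)_i=0\quad(i\ne x,y).$$
Thus $h_i$ is the probability that the chain started at $i$ reaches $y$ before $x$.

**Definition 3.** The *effective rates* between $x$ and $y$ are
$$q_{xy}=\sum_jW_{xj}h_j,\qquad q_{yx}=\sum_jW_{yj}(1-h_j).$$

Both are positive. Invariance of $\pi$ means $\mu^T\mathcal L=0$. Applying this to $h$ gives
$$\mu_xq_{xy}=\mu_yq_{yx}. \tag{4}$$
Put
$$u=\tfrac12\log(\mu_y/\mu_x),\qquad\kappa=\sqrt{q_{xy}q_{yx}},$$
so that $q_{xy}=\kappa e^u$ and $q_{yx}=\kappa e^{-u}$.

**Theorem 1.** Let $\mathcal G$ be balanced and let $F$ be a gamma law. Let $\theta$ be a deterministic unit flow from $x$ to $y$, and put $S=\sum_{e\in\mathcal E}\theta_e\log W_e$. Conditionally on $\kappa$ and $S-u$, the variable $u$ has density
$$k_\kappa(v)=\frac{e^{-2\kappa\cosh v}}{\int_{\mathbb R}e^{-2\kappa\cosh w}\,dw}.$$

*Proof.* We construct a transformation of the weights that translates $u$ and preserves volume in the coordinates $\log W_e$.

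*The transformation.* For $t\in\mathbb R$, put $f=1+(e^t-1)h>0$ and take the Doob transform
$$(T_tW)_{ij}=W_{ij}f_j/f_i .$$
Substitution shows that the function $h$ belonging to $T_tW$ is $e^th/f$. It follows that $T_sT_t=T_{s+t}$, and that $T_t$ multiplies $q_{xy}$ by $e^t$ and $q_{yx}$ by $e^{-t}$. So $T_t$ fixes $\kappa$ and sends $u$ to $u+t$.

Three further quantities are invariant.

- The sum $\sum_e\log W_e$ is invariant because $\mathcal G$ is balanced.
- The difference $S-u$ is invariant because $S$ increases by $\log f_y-\log f_x=t$.
- The quantity $J=\sum_eW_e-q_{xy}-q_{yx}$ is invariant. Indeed, $W_i$ is unchanged for $i\ne x,y$, since $(\mathcal Lf)_i=0$. The totals $W_x$ and $W_y$ change by $(e^t-1)q_{xy}$ and $(e^{-t}-1)q_{yx}$.

*Preservation of volume.* In the coordinates $\log W_{ij}$, the group $T_t$ is the flow of the vector field $(h_j-h_i)_{(i,j)\in\mathcal E}$. Let $\mathcal L_0$ be the principal submatrix of $\mathcal L$ on $\mathcal V\setminus\{x,y\}$. Let $G=-\mathcal L_0^{-1}$, extended by zero to the terminals.

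Differentiating the equation for $h$ gives $\partial h_l/\partial W_{ij}=G_{li}(h_j-h_i)$. The divergence of the vector field is therefore
$$\sum_{i\ne x,y}\sum_jW_{ij}(G_{ji}-G_{ii})(h_j-h_i).$$
The terms containing $G_{ii}$ sum to zero because $(\mathcal Lh)_i=0$. With $H=\operatorname{diag}(h_i)_{i\ne x,y}$, the remaining terms equal
$$-\operatorname{trace}\big((\mathcal L_0H-H\mathcal L_0)\mathcal L_0^{-1}\big)=0 .$$
By Liouville's theorem, $T_t$ preserves Lebesgue measure in these coordinates.

*The conditional law.* In the same coordinates, the density of the weights is proportional to
$$\exp\Big(\alpha\sum_e\log W_e-J\Big)\,e^{-2\kappa\cosh u}.$$
Hence the $\sigma$-finite measure $d\nu=e^{2\kappa\cosh u}d\mathbb P$ is invariant under $T_t$. Let $Z\ge0$ be an invariant function and let $\varphi\ge0$. Insert $1=\int k_\kappa(u+t)\,dt$ and change variables by $T_{-t}$:
$$
\begin{aligned}
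\mathbb E[Z\varphi(u)]&=\iint Z\,\varphi(u)e^{-2\kappa\cosh u}\,k_\kappa(u+t)\,d\nu\,dt\\
&=\iint Z\,\varphi(u-t)e^{-2\kappa\cosh(u-t)}\,k_\kappa(u)\,d\nu\,dt\\
&=\mathbb E\Big[Z\int\varphi(v)k_\kappa(v)\,dv\Big].
\end{aligned}
$$
Taking $Z$ to be a function of $\kappa$ and $S-u$ proves the theorem. ∎

In particular, $\mu_y/\mu_x$ and $\mu_x/\mu_y$ have the same law, however differently the two nodes are placed in the graph. The theorem also compares $u$ with the sum $S$ of independent variables.

Take $\theta$ to be the electrical unit current from $x$ to $y$. Then
$$\sum_e\theta_e^2=R_{xy},\qquad\sum_e\theta_e=0,\qquad\max_e|\theta_e|\le R_{\mathcal E}. \tag{5}$$
The second identity holds because $\theta$ is a gradient and $\mathcal G$ is balanced. For the third, reciprocity shows that $|\theta_{ij}|$ is the absolute voltage between $x$ and $y$ when a unit current flows from $i$ to $j$. This is at most $R_{ij}$ by the maximum principle.

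**Proposition 2.** Let $\mathcal G$ be balanced, let $F$ be gamma of shape $\alpha$, and let $0<\epsilon<1$. If $2|p|\max_e|\theta_e|\le(1-\epsilon)\alpha$, then
$$\mathbb E(\mu_y/\mu_x)^p\le\exp\big(C_{\alpha,\epsilon}\,p^2R_{xy}\big). \tag{6}$$
Consequently, for every $s>0$,
$$\mathbb P\Big(|\log(\mu_y/\mu_x)|\ge C_\alpha\big(\sqrt{sR_{xy}}+sR_{\mathcal E}\big)\Big)\le2e^{-s}. \tag{7}$$

*Proof.* Given $S-u$, the law of $u$ is symmetric. Therefore
$$\mathbb E\cosh(2pS)=\mathbb E\big[\cosh(2pu)\cosh(2p(S-u))\big]\ge\mathbb Ee^{2pu}.$$
Let $\psi=(\log\Gamma)'$. For $|z|\le(1-\epsilon)\alpha$, Taylor's formula gives
$$\log\mathbb EW_e^z=\log\frac{\Gamma(\alpha+z)}{\Gamma(\alpha)}\le z\psi(\alpha)+\frac{z^2}2\psi'(\epsilon\alpha).$$
Put $z=\pm2p\theta_e$ and sum over $e$. By (5), the linear terms cancel and (6) follows. Chernoff's bound with $\epsilon=1/2$ gives (7). ∎

### B. Gamma Weights

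For $s\ge1$, define
$$K=1+\mathcal M+\sqrt{sR_*}+R_{\mathcal E}(s+\log n).$$

**Theorem 2.** Let $F$ be gamma of shape $\alpha$. There is a constant $C$, depending only on $\alpha$, such that on every balanced topology the following hold together with probability at least $1-3e^{-s}$:
$$e^{-CK}\frac{d_i}m\le\pi_i\le e^{CK}\frac{d_i}m\quad\text{for all }i,$$
$$t_A\le e^{CK}\,\frac{\log n}{\bar\lambda_2},\qquad
\operatorname{trace}P(QA)\le e^{CK}\,\frac{d_{\max}}{d_{\min}}\sum_{k\ge2}\frac1{\bar\lambda_k}.$$
In particular, $\log t_A$ and $\log\operatorname{trace}P(QA)$ are $O_P(\mathcal M+\log n)$.

The proof is in Appendix B.

A sequence of balanced topologies is thus generically robust whenever $\mathcal M=O(\log n)$. This condition is equivalent to a cover time of $O(m\log^2n)$, and by (1) it holds whenever $R_*=O(\log n)$. With no condition on the balanced topology, (1) gives $\log t_A=O_P(\sqrt n)$.

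### C. Other Weight Laws

Under Assumption 1, neither direction of an undirected edge is favored. One might therefore expect Theorem 2 to hold for any well-behaved law, such as the uniform law on $[0.99,1.01]$. The next theorem shows that it does not.

**Assumption 2.** A variable $W$ with law $F$ satisfies $\mathbb EW^2<\infty$ and $\mathbb E|\log W|<\infty$.

**Theorem 3.** Suppose that $F$ satisfies Assumption 2 and is neither constant nor, up to scale, a gamma law. Then there are $c>0$ and two sequences of undirected planar topologies with $n\to\infty$, depending on $F$, with the following properties.

(a) The first has bounded degrees. With probability tending to one, $t_A$ and $\operatorname{trace}P(QA)$ are at least $e^{cn}$.

(b) The second has $R_*=O(1)$. With probability tending to one, $t_A$ and $\operatorname{trace}P(QA)$ are at least $e^{c\sqrt n}$.

The proof is in Appendix C. Constant weights give polynomial bounds by Proposition 1(c), so Theorems 2 and 3 yield the classification.

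**Corollary 1.** Under Assumption 2, the following are equivalent.

1. $F$ is constant or, up to scale, a gamma law.
2. Every sequence of undirected topologies with $R_*=O(1)$ is generically robust for $F$.
3. On every sequence of undirected topologies, $\log t_A=O_P(\sqrt n)$.

## V. Examples

In this section $F$ is gamma of shape $\alpha$, and constants may depend on $\alpha$.

### A. Tightness on Trees

**Proposition 3.** There are $c,C>0$ such that every undirected tree with $\mathcal M\ge C\log n$ satisfies $\mathbb P(t_A\ge e^{c\mathcal M})\ge c$. Hence a sequence of trees is generically robust if and only if $\mathcal M=O(\log n)$.

*Proof.* For a subtree $T$, let $\mathcal M(T)=\mathbb E\max_{i\in T}\eta_i$. If two subtrees share a node $o$, subtracting $\eta_o$ shows that
$$\mathcal M(T\cup T')\le\mathcal M(T)+\mathcal M(T').$$

Root the tree, and consider subtrees formed by a node and some of the full branches below it. Choose a minimal such subtree $T_1$ with $\mathcal M(T_1)\ge\mathcal M/3$, and call its top node $o$. It is the union of two smaller such subtrees, or of one and an edge. So $\mathcal M(T_1)\le2\mathcal M/3$ once $\mathcal M\ge3$. The remaining edges form a subtree $T_2$ that meets $T_1$ only at $o$ and has $\mathcal M(T_2)\ge\mathcal M/3$.

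By (4), the increments of $\log\mu$ along edges are the independent symmetric variables $\log(W_{ij}/W_{ji})$. They have bounded density and tails bounded below by an exponential. Their absolute values therefore stochastically dominate $c$ times those of the increments of $\eta$.

Put $Y_l=\max_{i\in T_l}\log(\mu_i/\mu_o)\ge0$ for $l=1,2$. These are independent, and each is a convex function of the increments. The contraction principle for random signs gives $\mathbb EY_l\ge c\mathcal M$. Estimate (8) of Appendix B and (1) give $\mathbb EY_l^2\le C\mathcal M^2$. By the Paley–Zygmund inequality, both $Y_l$ exceed $c\mathcal M$ with probability at least some $c_0>0$.

Estimate (9) gives $\max_iW_i/\min_iW_i\le n^C$ with probability at least $1-c_0/2$. Since $\pi_i=\mu_iW_i$, Proposition 1(d) proves the first assertion. The second follows from Proposition 1(c) and Theorem 2. ∎

On the path, $\mathcal M=\Theta(\sqrt n)$, so the general bound $\log t_A=O_P(\sqrt n)$ cannot be improved. Up to the constant in the exponent, the slowdown found by Sinai [5] is the worst that gamma weights produce on any balanced topology.

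### B. Lattices

The square grid has $R_*=O(\log n)$. Taking $s=\log n$ in Theorem 2, its convergence time and Gramian are polynomial with probability at least $1-3/n$. The same holds after any undirected edges are added, because this does not increase resistances.

The hypercube has $R_*=O(1/\log n)$, so $K=O(1)$ for $s=\log n$. With probability at least $1-3/n$, every influence is $\Theta(1/n)$. The trace is then at most a constant times that of the equal-weight network, which is at least $\frac12\sum_{k\ge2}1/\bar\lambda_k$.

On lattices of bounded degree, Theorem 2 loses a power of $n$. In dimension at least three this loss can be removed.

**Theorem 4.** Fix $d\ge3$ and a gamma law of shape $\alpha\ge1$. On the undirected torus $\mathbb Z_L^d$, with $n=L^d$,
$$t_A=O_P(L^2),\qquad\operatorname{trace}P(QA)=O_P(n).$$

The proof is in Appendix D. These are the orders attained by equal weights. The second is optimal, since the trace is always at least $n$.

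## VI. Conclusions

Among laws with finite variance and integrable logarithm, only the gamma laws and the constants avoid exponential convergence times on all undirected topologies. For gamma weights on a balanced topology, effective resistances control the influences, the convergence time and the $\mathcal H_2$-norm.

Three questions remain open. We proved that $\mathcal M=O(\log n)$ is necessary for generic robustness only on trees. We did not determine the exponent of the convergence time on the square grid. Finally, the topologies in Theorem 3 are built from asymmetric pieces, so that theorem does not decide whether other laws are robust on the grid itself.

## VII. Appendix

### A. Results Used

**(R1) Chaining.** Let $\beta>0$. Suppose that random variables $(X_i)_{i\in\mathcal V}$ satisfy
$$\mathbb P\big(|X_i-X_j|\ge\sqrt{sR_{ij}}+s\beta\big)\le2e^{-s}$$
for all $i,j$ and $s>0$. Then for $s\ge1$, with probability at least $1-e^{-s}$,
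$$\max_iX_i-\min_iX_i\le C\big(\mathcal M+\sqrt{sR_*}+\beta(s+\log n)\big).$$
This is [15, Theorem 3.5] for the metrics $\sqrt{R_{ij}}$ and $\beta\mathbf 1_{i\ne j}$. The $\gamma_2$ functional of the first is $O(\mathcal M)$ by [16], and the $\gamma_1$ functional of the second is $O(\beta\log n)$.

**(R2) Matrix Chernoff bound** [17, Theorem 1.1]. Let $X_e$ be independent positive semidefinite matrices of size at most $n$, with $\|X_e\|_2\le\beta$ and $\sum_e\mathbb EX_e=\varrho I$. For $z\ge\varrho$,
$$\mathbb P\Big(\Big\|\sum_eX_e\Big\|_2\ge z\Big)\le n\,(e\varrho/z)^{z/\beta}.$$

**(R3) Sobolev embedding and entropy.** Let $1<a<d$ and $1/a^*=1/a-1/d$. The set of functions on $[0,1]^d$ with mean zero and $\|\nabla f\|_{L^a}\le1$ is bounded in $L^{a^*}$. For $1\le b<a^*$ and every $k\ge1$, it can be covered by $2^k$ sets of $L^b$-diameter at most $C_{a,b,d}\,k^{-1/d}$ [18].

### B. Proof of Theorem 2

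We define three events, each of probability at least $1-e^{-s}$.

First, (7) and (R1) give
$$\log(\mu_{\max}/\mu_{\min})\le CK. \tag{8}$$

Second, $W_i$ is gamma of shape $\alpha d_i$, so Chernoff's bound gives
$$\mathbb P\big(|\log(W_i/(\alpha d_i))|\ge1+z\big)\le2e^{-\alpha d_iz}\qquad(z\ge0). \tag{9}$$
Node $i$ meets $2d_i$ resistors, so $R_{\mathcal E}\ge1/(2d_i)$. Take $z=2R_{\mathcal E}(s+\log2n)/\alpha$. A union bound gives $|\log(W_i/d_i)|\le CK$ for all $i$.

Third, put
$$\varrho=\frac1{2e}\exp\big(-2R_{\mathcal E}(s+\log n)\big),$$
and choose $w$ with $\mathbb P(W_e\le w)=\varrho$. Since this probability is at most $w^\alpha/\Gamma(\alpha+1)$, we have $w\ge e^{-CK}$.

Let $\Delta$ be the Laplacian of the resistor network, restricted to $\mathbf 1^\perp$. For a link $e=(i,j)$, put $v_e=\Delta^{-1/2}(\delta_i-\delta_j)$, where $\delta_i$ is the $i$th coordinate vector. Then $\sum_ev_ev_e^T=I$ and $\|v_e\|_2^2=R_{ij}\le R_{\mathcal E}$.

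Apply (R2) to $X_e=\mathbf 1_{\{W_e\le w\}}v_ev_e^T$ with $z=1/2$. Except with probability $e^{-s}$, the links with $W_e\le w$ carry at most half of the quadratic form of $\Delta$. In that case, for all $f$,
$$\sum_{(i,j)\in\mathcal E}W_{ij}(f_i-f_j)^2\ge\frac w2\sum_{(i,j)\in\mathcal E}(f_i-f_j)^2. \tag{10}$$

Suppose that all three events occur. Since $\sum_i\mu_iW_i=1$, the first two give $|\log(m\mu_i)|\le CK$. This proves the assertion about $\pi_i=\mu_iW_i$.

By (3) and (10), $\mathcal D$ is at least $e^{-CK}$ times the Dirichlet form of $\bar A$. The min–max principle gives $\lambda_k\ge e^{-CK}\bar\lambda_k$ for every $k$. Proposition 1(c) now gives the other two bounds, using $m\le n^2$ and $n\le2\sum_{k\ge2}1/\bar\lambda_k$.

The last assertion follows from (1), $R_{\mathcal E}\le1$ and $\bar\lambda_2\ge1/(4nm)$. ∎

### C. Proof of Theorem 3

Rescale $F$ to have mean one. A *block* is a connected undirected graph with two terminals $x,y$. Write $(q,q')=(q_{xy},q_{yx})$ for its effective rates.

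We have $q\le W_x$. Also, $q$ is at least $W_x$ times the product of the ratios $W_{ij}/W_i$ along a simple path from $x$ to $y$. The same bounds hold for $q'$ with the terminals exchanged. So both rates have finite variance and integrable logarithm.

Definition 3 gives two composition rules. Rates of blocks in parallel add. For two blocks in series,
$$q=\frac{q_1q_2}{q_1'+q_2},\qquad q'=\frac{q_1'q_2'}{q_1'+q_2}, \tag{11}$$
so the ratios $q/q'$ multiply. A subgraph attached at only one terminal does not affect the rates.

*Step 1: a block whose two rates have different laws.* Let $(X,Y)$ be the rates of a path of length two. By (11), this pair is exchangeable and $\mathbb EX=1/2$. Put $v=\mathbb E(X-Y)^2$. The rates $(U_b,V_b)$ of $b$ such paths in parallel are sums of $b$ independent copies of $(X,Y)$.

Put a single edge, with rates $(W,W')$, in series with these $b$ parallel paths. By (11),
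$$\log q=\log W-\varepsilon_b,\qquad\log q'=\log W'+D_b-\varepsilon_b,$$
where
$$\varepsilon_b=\log(1+W'/U_b),\qquad D_b=\log(V_b/U_b).$$
Suppose that $q$ and $q'$ have the same law for every $b$. We compare the characteristic functions of their logarithms to order $1/b$.

The summands are nonnegative, so the event $\{U_b,V_b\ge b/4\}$ fails with exponentially small probability. On this event,
$$0\le b\varepsilon_b\le4W',\qquad bD_b^2\le16(U_b-V_b)^2/b.$$
The variables $(U_b-V_b)^2/b$ are uniformly integrable, because they converge in law and their means equal the mean of the limit. Moreover, $b\varepsilon_b\to2W'$ in probability, $D_b$ is symmetric, and $\sqrt b\,D_b$ converges in law to $N(0,4v)$.

For real $s$, put $M(s)=\mathbb EW^{\mathrm is}$ and $M_1(s)=\mathbb EW^{1+\mathrm is}$. The preceding facts give $\mathbb Ee^{\mathrm isD_b}=1-2vs^2/b+o(1/b)$, and then
$$\mathbb Eq^{\mathrm is}=M(s)-\frac{2\mathrm is}bM(s)+o(1/b),$$
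$$\mathbb E(q')^{\mathrm is}=M(s)-\frac{2vs^2}bM(s)-\frac{2\mathrm is}bM_1(s)+o(1/b).$$
Equating them yields
$$M_1(s)=(1+\mathrm ivs)M(s).$$

Let $\nu(d\ell)$ be the law of $\log W$. By Fourier inversion, $v\nu'=(1-e^\ell)\nu$ in the sense of distributions. If $v=0$, then $W=1$ almost surely. If $v>0$, then $\nu$ has density proportional to $\exp((\ell-e^\ell)/v)$, so $W$ is a rescaled gamma variable. Both cases are excluded. We can therefore fix $b$ for which $q$ and $q'$ have different laws.

*Step 2: a block with drift.* Add $k\ge0$ new paths of length two in parallel with this block. Let $\phi(t)=\mathbb Ee^{-tX}=\mathbb Ee^{-tY}$. By Frullani's integral and independence, the expected logarithm of the ratio of the new rates is
$$\int_0^\infty\phi(t)^k\,\frac{\mathbb Ee^{-tq'}-\mathbb Ee^{-tq}}t\,dt. \tag{12}$$

The signed measure multiplying $\phi^k$ has total variation at most $\mathbb E|\log(q/q')|<\infty$. It is nonzero by uniqueness of Laplace transforms. Since $\phi$ is a homeomorphism from $(0,\infty)$ onto $(0,1)$, the numbers (12) are the moments of a nonzero finite signed measure on $(0,1)$. By the Weierstrass theorem, one of them is nonzero.

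Exchanging terminals if necessary, we obtain a series-parallel block $\mathcal B$ with nonadjacent terminals and
$$\chi:=\mathbb E\log(q/q')>0.$$

*Step 3: proof of (a).* Attach two arms to a node $o$. Each arm consists of $N$ copies of $\mathcal B$ in series, with every terminal $x$ facing $o$. This graph is planar, has bounded degrees, and has $n=\Theta(N)$ nodes.

Let $z$ be the far end of either arm. By (4), (11) and the law of large numbers, $N^{-1}\log(\mu_z/\mu_o)\to\chi$ in probability. The law of $W_z/W_o$ does not depend on $N$. So with probability tending to one, both ends satisfy $\pi_z/\pi_o\ge e^{\chi N/2}$. Proposition 1(c) and (d) prove (a).

*Step 4: proof of (b).* By (11), the rates of $\ell$ copies of $\mathcal B$ in series satisfy
$$\frac1{q^{(\ell)}}=\sum_{k=1}^\ell\frac1{q_k}\prod_{j<k}\frac{q_j'}{q_j},\qquad
q'^{(\ell)}=q^{(\ell)}\prod_{j\le\ell}\frac{q_j'}{q_j}.$$
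Since $\chi>0$ and $\mathbb E|\log q_k|<\infty$, the series converges almost surely. Thus $q^{(\ell)}$ decreases to a positive limit, while $q'^{(\ell)}\to0$.

Each $q'^{(\ell)}$ is bounded by the total weight of the last terminal, whose law is fixed and integrable. Hence $\mathbb Eq'^{(\ell)}\to0$. Fix $\ell$ with $\mathbb Eq^{(\ell)}\ge4\,\mathbb Eq'^{(\ell)}$.

Form a *bundle* from $N$ parallel copies of this longer block. Its resistance is $O(1/N)$, and each of its rates is a sum of $N$ i.i.d. variables with finite variance. If $\Sigma_N$ is such a sum after centering, uniform integrability of $\Sigma_N^2/N$ gives $\mathbb P(|\Sigma_N|>\epsilon N)=o(1/N)$ for every $\epsilon>0$. So the ratio of the rates of a bundle is at least $2$ with probability $1-o(1/N)$.

Repeat the construction of Step 3 with $N$ bundles in each arm. The graph is planar, $n=\Theta(N^2)$, and $R_*=O(1)$. With probability tending to one, both ends satisfy $\mu_z/\mu_o\ge2^N$ and $W_z/W_o\ge c$. Proposition 1(c) and (d) prove (b). ∎

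### D. Proof of Theorem 4

We may assume $L\ge4$. In this proof, $\|\cdot\|_r$ denotes the $L^r$ norm for the uniform probability measure on nodes or on undirected edges. The symbol $\Xi$ denotes a random factor that is $O_P(1)$ and does not depend on $f$, $k$ or $t$. It may change from line to line. We use the standard fact that $R_*=O(1)$ for $d\ge3$ [14, Chapter 10]. Put
$$p=2d-\tfrac12,\qquad\rho=n\pi.$$

*Step 1: moments of the influences.* Give each undirected edge unit conductance. Let $j^x$ be the unit current from $x$ to the uniform distribution. It is an average of unit currents between pairs of nodes, so its energy is $O(1)$.

The difference of its potential in any coordinate direction is harmonic, except at the two edges of that direction that meet $x$. By the maximum principle and symmetry, $|j^x|\le1/(2d)$ on every edge.

By the energy bound, only $O(1)$ edges have $|j^0|>1/(16d^2)$. For all but $O(1)$ nodes $y$, this set is disjoint from its translate by $y$. The current on links from $0$ to $y$ is $\theta=(j^0-j^y)/2$, so for these $y$,
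$$2p\max_e|\theta_e|\le p\Big(\frac1{2d}+\frac1{16d^2}\Big)\le1-\frac1{8d}.$$
Since $\alpha\ge1$, (6) gives $\mathbb E(\mu_y/\mu_0)^{\pm p}\le C$.

For gamma weights, $A$ is independent of the totals $(W_i)$. Also, $\mu_y/\mu_0=(\pi_y/\pi_0)(W_0/W_y)$, and $\mathbb E(W_0/W_y)^{\pm p}\ge1$ by Jensen's inequality. Hence $\mathbb E(\pi_y/\pi_0)^{\pm p}\le C$ as well. At the $O(1)$ exceptional nodes, all these ratios are $O_P(1)$ by (7).

Finally, $(n\pi_0)^{-1}=\|\pi/\pi_0\|_1$ and $n\pi_0\le\|\pi_0/\pi\|_1$, while $W_0^{\pm1}=O_P(1)$. Markov's inequality therefore gives
$$\|\rho\|_p+\|1/\rho\|_p+\|1/(n\mu)\|_p\le\Xi. \tag{13}$$

*Step 2: comparison with unweighted norms.* We use Hölder's inequality as is done for degenerate conductances in [19].

The ends of an edge $e$ are joined by $2d-1$ edge-disjoint paths of length at most three: the edge itself and the detours around the squares containing it. Define the strength of a path as the minimum of $W_{ij}+W_{ji}$ over its edges. Let $\omega_e$ be the largest of these strengths. Then
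$$\mathbb P(\omega_e\le z)\le(3z^{2\alpha})^{2d-1},$$
so $\mathbb E\omega_e^{-p}\le C$.

Let $c_e$ be $\omega_e$ times the minimum of $n\mu_i$ over the nodes of these paths. By (13) and Hölder's inequality, $\|1/c\|_{p/2}\le\Xi$.

Write $\nabla f$ for the differences of $f$ along edges. Apply the Cauchy–Schwarz inequality along the strongest path for each edge. Every edge is used a bounded number of times, so (3) gives $\|c\,(\nabla f)^2\|_1\le C\mathcal D(f)$.

Define $a$ and $b$ by
$$\frac2a=1+\frac2p,\qquad\frac2b=1-\frac1p.$$
Then $1<a<2$ and $1/a-1/b=3/(2p)<1/d$. So $b<a^*$, and $\tau:=2a^*/b>2$. Hölder's inequality and (13) give
$$\|\nabla f\|_a^2\le\Xi\,\mathcal D(f),\qquad\|f\|_\pi\le\Xi\|f\|_b,\qquad\|f\|_{L^\tau(\pi)}\le\Xi\|f\|_{a^*}. \tag{14}$$

Extend $f$ periodically to $[0,1]^d$ by multilinear interpolation with mesh $1/L$. This preserves the mean and changes $L^r$ norms by bounded factors. The gradient of the extension has $L^a$ norm at most $CL\|\nabla f\|_a$. Thus (R3) applies to functions on the torus.

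*Step 3: convergence time.* By (14) and (R3), every $f$ with $\pi^Tf=0$ satisfies
$$\|f\|_{L^\tau(\pi)}^2\le\Xi L^2\mathcal D(f).$$
Here we used that centering by $\pi^Tf$, in place of the uniform mean, costs at most a factor of two in norm.

We now apply Nash's argument [20]. Let $f_t$ be as in the proof of Proposition 1, and put $y_t=\|f_t\|_\pi^2$ and $\beta=1-2/\tau$. Since $\|f_t\|_{L^1(\pi)}\le2$, interpolation gives $\|f_t\|_{L^\tau(\pi)}^2\ge y_t^{1+\beta}/4$. By Proposition 1(a),
$$y_t-y_{t+1}\ge\frac{y_t^{1+\beta}}{\Xi L^2}.$$
Convexity of $y^{-\beta}$ now gives $y_t^{-\beta}\ge\beta t/(\Xi L^2)$. So $y_t<1/4$ after $\Xi L^2$ steps, uniformly in the starting node. This proves $t_A=O_P(L^2)$.

*Step 4: eigenvalues.* Consider the set of $f$ with $\pi^Tf=0$ and $\mathcal D(f)\le1$. It contains a $k$-dimensional ball of $L^2(\pi)$ with radius $\lambda_{k+1}^{-1/2}$.

Subtract uniform means, apply (14) and (R3), and project back orthogonally in $L^2(\pi)$. This covers the set by $2^k$ sets of diameter at most $\Xi Lk^{-1/d}$. Comparing $k$-dimensional volumes gives
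$$\lambda_{k+1}\ge\frac{k^{2/d}}{\Xi L^2}.$$
Put $E=A^t-\Pi$. By Proposition 1(b),
$$\sum_{i,j}\frac{\rho_i}{\rho_j}E_{ij}^2\le\sum_{k\ge1}\exp\Big(-\frac{tk^{2/d}}{\Xi L^2}\Big)\le\Xi\,n\,t^{-d/2}. \tag{15}$$

*Step 5: the Gramian.* It remains to remove the factor $\rho_i/\rho_j$. Let $r=(p-1)/2$. We have $E_{ij}^2\le[A^t+\Pi]_{ij}$, and both marginals of the measure $\pi_i[A^t+\Pi]_{ij}$ equal $2\pi$. By the Cauchy–Schwarz inequality and (13),
$$
\begin{aligned}
\sum_{i,j}\Big(\frac{\rho_j}{\rho_i}\Big)^rE_{ij}^2
&\le n\sum_{i,j}\pi_i[A^t+\Pi]_{ij}\,\rho_i^{-r-1}\rho_j^{\,r}\\
&\le2n\,\|1/\rho\|_p^{p/2}\|\rho\|_p^{p/2}\le\Xi n .
\end{aligned} \tag{16}
$$
Hölder's inequality between (15) and (16), with weights $r/(r+1)$ and $1/(r+1)$, yields
$$\|A^t-\Pi\|_F^2\le\Xi\,n\,t^{-\zeta},\qquad\zeta=\frac d2\cdot\frac{p-1}{p+1}\ge\frac{27}{26}.$$
Since $\zeta>1$, summing over $t$ in (2) gives $\operatorname{trace}P(QA)=O_P(n)$. ∎
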